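\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,enumitem,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Talagrand's inequality for two-layer neural networks\\ trained on a finite data set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
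\maketitle

\begin{abstract}
Under sufficiently strong ridge regularization, the parameters of a two-layer network trained by stochastic gradient descent (SGD) inherit Talagrand's transportation inequality $T_2$ from the data distribution. A finite training set does not satisfy $T_2$. We show that SGD nevertheless \emph{creates} this inequality, without any injected noise. For almost every nondegenerate data set of sufficient size, and for all large widths, the stationary law of the parameters satisfies $T_2$ with a constant independent of the width, which is the optimal order. We also obtain $L^p$ Poincar\'e inequalities with Gaussian growth in $p$, and a logarithmic Sobolev inequality. At finite times $T_2$ holds up to an additive error that decays exponentially. The stationary results apply to SGD on general finite sums of smooth, strongly convex losses.
\end{abstract}

\section{Introduction}

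Functional inequalities are a standard way to control the randomness left in the output of a training algorithm. They are usually proved by assuming an inequality for the source of randomness and carrying it along the iterations. This paper concerns a situation in which there is no inequality to carry.

Consider a two-layer network of width $N$,
\[
 \hat y_\theta(x)=\frac1N\sum_{i=1}^N\sigma_*(\theta^i,x),\qquad
 \theta=(\theta^1,\dots,\theta^N)\in\mathcal E=(\R^D)^N .
\]
Its neurons are initially i.i.d.\ with law $\mu_0$. At each step a fresh sample $(x,y)$ is drawn from a law $\pi$ on $\R^d\times\R$, and
\begin{equation}\label{eq:SGD}
 \theta^i_{k+1}=(1-\gamma\lambda)\theta^i_k
 +\gamma\big(y-\hat y_{\theta_k}(x)\big)\nabla\sigma_*(\theta^i_k,x),
 \qquad \gamma=\alpha/N .
\end{equation}
Here $\alpha>0$ is fixed and $\lambda$ is the ridge coefficient. Let $\nu_k$ be the law of $\theta_k$. A probability measure $\mu$ satisfies $T_p(C)$ if
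\[
 \W_p(\rho,\mu)^2\le 2C\,H(\rho\,|\,\mu)\qquad\text{for every probability measure }\rho,
\]
where $\W_p$ is the Wasserstein distance and $H$ the relative entropy.

Guillin, Nectoux and Stos~\cite[Proposition~1]{GNS} proved that, when $\lambda$ makes~\eqref{eq:SGD} contractive, $\nu_k$ satisfies $T_p$ uniformly in $k$ provided that $\mu_0$ and $\pi$ satisfy $T_p$, for $p\in\{1,2\}$. For $p=1$ the condition on $\pi$ holds for all bounded data. For $p=2$ it forces $\pi$ to have connected support. It thus excludes the basic case in which one samples with replacement from a training set:
\[
 \pi=\frac1n\sum_{j=1}^n\delta_{z_j},\qquad z_j=(x_j,y_j).
\]
We ask the following question.

\begin{center}
\emph{Does the trained network satisfy $T_2$ even though the training set does not?}
\end{center}

The distinction matters because $T_2$, introduced in~\cite{Talagrand}, is equivalent to dimension-free Gaussian concentration~\cite{Gozlan}. It is exactly the property that gives concentration for any number of independent runs with a single constant.

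Contraction alone cannot settle the question. Take $D=1$, $\sigma_*(\vt,x)=\vt$ for $|\vt|\le1$, and labels $\pm1$ in equal numbers. The stationary law of a neuron is then a rescaled Bernoulli convolution with ratio $1-\gamma(1+\lambda)$. If this ratio is $(\sqrt5-1)/2$, the law is singular~\cite{Erdos}, although its support is an interval. It therefore satisfies no Poincar\'e inequality~\cite{Muckenhoupt}, and hence no $T_2$ inequality~\cite{OV}. A Gaussian approximation does not settle the question either, because a detached piece of arbitrarily small mass destroys $T_2$.

Our main result, Theorem~\ref{thm:main}, gives a positive answer for typical data and all large widths. The proof has two steps. First, we show that $T_2$ follows, with a constant of the optimal order, from a lower bound on the stationary density \emph{within a bounded number of standard deviations of the minimizer} (Proposition~\ref{prop:criterion}). The dynamics copies this lower bound to every location and scale, so we need no description of the tails or of the boundary of the support. Second, we obtain the lower bound by differentiating the trained parameter with respect to the data (Proposition~\ref{prop:local}).

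\paragraph{Related works.}
The closest result is~\cite{GNS}, which builds on the dependent tensorization theorems of~\cite{DGW,BB}. These require $T_2$ for the one-step kernel, which fails for a finitely supported kernel. Contracting chains with discrete steps are known to satisfy concentration bounds, as well as logarithmic Sobolev inequalities for a nonlocal gradient~\cite{Ollivier}. Concentration for the stationary law of SGD is studied in~\cite{MG}. Inequalities for the Euclidean gradient become available after convolution with a Gaussian~\cite{BGMZ}, but~\eqref{eq:SGD} contains no such smoothing. We know of no earlier $T_2$ or Euclidean Poincar\'e inequality for SGD on typical finite data.

The Gaussian limit of the stationary law at small step size goes back to~\cite{Pflug}; see~\cite{DDB} for moment expansions and~\cite{Wang,Seo} for recent quantitative approximations. The total variation expansion of~\cite{LW} concerns least squares with Gaussian regression errors. With finite data, SGD is an iterated function system, and its relation to Bernoulli convolutions is discussed in~\cite{SZ}. Densities are known to exist for large classes of self-similar measures~\cite{Solomyak,PS,LV,KK}, and for typical self-affine measures of sufficient entropy whose maps have norm below $1/2$~\cite{JPS}. Our maps are nonlinear, nonconformal and close to the identity, so we prove the density estimate that we need. Its averaging over parameters and its frequency decomposition follow Peres and Schlag~\cite{PS}. Other borrowed arguments are credited where they are used.

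\bigskip

Section~\ref{sec:main} states the assumptions and results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:finite} treats finite training times.

\paragraph{Notation.}
We write $|\cdot|$ for Euclidean norms, including that of $\mathcal E$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letter $\vt\in\R^D$ denotes a single neuron, and $\nabla$ acts on this variable unless indicated otherwise. The differential of a map $\Phi$ is $\dd\Phi$. We set $[n]=\{1,\dots,n\}$ and $\Ent(G)=\E[G\log G]-\E G\log\E G$. Constants $c,C>0$ may depend on the model, the data, $n$ and $D$, but never on $N$, $k$ or $p$.

\section{Main results}\label{sec:main}

\subsection{Assumptions}

To give a meaning to ``almost every data set'', we let the $j$th data point move along a smooth curve $s_j\mapsto z_j(s_j)$, where $s=(s_1,\dots,s_n)\in I^n$ and $I$ is an open interval. The simplest choice is to fix the inputs and take $s_j=y_j$.

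\begin{enumerate}[label={(A\arabic*)},font=\bfseries]
\item\label{A1} The activation $\sigma_*$ is $\mathcal C^\infty$. For all $j$, $s_j$ and $\vt$,
\[
 |y_j|\le A,\quad |\sigma_*(\vt,x_j)|\le B,\quad
 |\nabla\sigma_*(\vt,x_j)|\le M,\quad
 \|\nabla^2\sigma_*(\vt,x_j)\|_{\rm op}\le L_\theta .
\]
\item\label{A2} We have $\lambda>\lambda_\star:=(A+B)L_\theta+M^2$.
\item\label{A3} We have $n\ge6000\,\kappa D$, where $a=\lambda-\lambda_\star$, $b=\lambda+\lambda_\star$ and $\kappa=b/a$.
\end{enumerate}
Assumption~\ref{A2} is the contractivity condition of~\cite{GNS}. The numerical constant in~\ref{A3} has not been optimized. We always take $N$ large enough that $\gamma b\le1/2$.

The Jacobian matrix of the update~\eqref{eq:SGD} is symmetric, with spectrum in $[1-\gamma b,1-\gamma a]$. Hence $\nu_k$ converges to a unique stationary law $\nu_\infty$. The diagonal of $\mathcal E$ is invariant, so it carries $\nu_\infty$: in this regime, all neurons agree at equilibrium. On the diagonal, sample $j$ acts by
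\[
 \Phi_j(\vt)=\vt-\gamma\nabla\ell_j(\vt),\qquad
 \ell_j(\vt)=\tfrac12\big(y_j-\sigma_*(\vt,x_j)\big)^2+\tfrac\lambda2|\vt|^2,
\]
and
\begin{equation}\label{eq:hessian}
 a\,\mathrm{Id}\preceq\nabla^2\ell_j\preceq b\,\mathrm{Id}.
\end{equation}
Let $\eta=\eta_N$ be the stationary law of this chain on $\R^D$. Then $\nu_\infty$ is the image of $\eta$ under $\vt\mapsto(\vt,\dots,\vt)$, a map that multiplies distances by $\sqrt N$.

Let $\vt_*=\vt_*(s)$ be the minimizer of $\sum_j\ell_j$, and set
\[
 h_j(s)=(\partial_{s_j}\nabla\ell_j)(\vt_*(s))\in\R^D .
\]
We call $s$ \emph{nondegenerate} if no linear hyperplane contains more than half of $h_1(s),\dots,h_n(s)$. The nondegenerate parameters form an open set $\mathcal O\subset I^n$.

\subsection{From a local lower bound to transportation inequalities}

Let $\B_R$ be the ball with center $\vt_*$ and radius $R\sqrt\gamma$, and let $m_R$ be the uniform probability measure on it. The first proposition applies to any fixed data set.

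\begin{proposition}\label{prop:criterion}
Assume \ref{A1}--\ref{A2}. Suppose that $\eta_N$ is absolutely continuous for large $N$, and that for every $R\ge1$ there is $c_R>0$ such that
\begin{equation}\label{eq:minor}
 \eta_N\ge c_R\,m_R\qquad\text{for all large }N .
\end{equation}
Then there is $C$ such that, for all large $N$, all $f\in\mathcal C^1(\R^D)$ and all $p\ge2$,
\begin{gather}
 \eta_N\in T_2(C/N),\label{eq:T2}\\
 \Big\|f-\int f\,d\eta_N\Big\|_{L^p(\eta_N)}
 \le C\sqrt{\frac pN}\,\|\nabla f\|_{L^p(\eta_N)},\label{eq:Lp}\\
 \Ent_{\eta_N}(f^2)\le \frac{C\log N}{N^{1/\kappa}}\int|\nabla f|^2\,d\eta_N .\label{eq:LSI}
\end{gather}
\end{proposition}

\subsection{Typical data sets}

For typical data, the lower bound~\eqref{eq:minor} is supplied by a local limit theorem.

\begin{proposition}\label{prop:local}
Assume \ref{A1}--\ref{A3}. For Lebesgue-almost every $s\in\mathcal O$, the image of $\eta_N$ under $\vt\mapsto(\vt-\vt_*)/\sqrt\gamma$ has a continuous density for all large $N$. This density converges uniformly, as $N\to\infty$, to a nondegenerate Gaussian density.
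\end{proposition}

Together, the two propositions answer our question.

\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A3}. For Lebesgue-almost every $s\in\mathcal O$, there are $c,C>0$ and $N_0$ such that, for every $N\ge N_0$,
\[
 \nu_\infty\in T_2(C)\quad\text{on }(\mathcal E,|\cdot|),
 \qquad\text{while}\qquad \nu_\infty\notin T_2(c).
\]
Moreover, the law $\eta_N$ of one neuron satisfies \eqref{eq:T2}, \eqref{eq:Lp} and~\eqref{eq:LSI}.
\end{theorem}

Indeed, Proposition~\ref{prop:local} gives~\eqref{eq:minor}, and passing from $\eta_N$ to $\nu_\infty$ multiplies the $T_2$ constant by $N$. For the lower bound, a $T_2$ constant dominates the variance of every $1$-Lipschitz function, and by~\eqref{eq:minor} each coordinate has variance at least $c/N$ under $\eta_N$.

For standard neurons, nondegeneracy is easy to check.

\begin{corollary}\label{cor:tanh}
Let $\sigma_*(\vt,x)=\tanh(\vt\cdot x)$, with inputs in the unit ball of $\R^D$ and labels in $[-A,A]$. Assume \ref{A2}--\ref{A3}. The conclusions of Theorem~\ref{thm:main} hold in each of the following cases:
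\begin{enumerate}[label={\normalfont(\roman*)}]
\item for almost every choice of labels, if any $D$ of the inputs are linearly independent;
\item for almost every choice of inputs, if the labels are nonzero, for instance $y_j\in\{-1,1\}$.
\end{enumerate}
\end{corollary}

\begin{remark}
The statements about $\eta_N$ use only~\eqref{eq:hessian} and the smoothness of $\ell_j$ in $(\vt,s_j)$. They therefore hold for SGD with step $\alpha/N$ on any such finite sum with $n\ge6000\,(b/a)D$. This includes ridge regression and regularized logistic regression with any $\lambda>0$. We do not know whether the constant in~\eqref{eq:LSI} can be improved to $C/N$, or whether $T_2$ can fail at infinitely many widths for exceptional data.
\end{remark}

\paragraph{Application to the network output.}
Let $\hat y^1,\dots,\hat y^K$ be the predictions, at a fixed input, of $K$ independent networks with law $\nu_\infty$. Each is a Lipschitz function of one neuron, on a compact set independent of $N$. Since $T_2$ tensorizes, \eqref{eq:T2} gives, for every $f:\R^K\to\R$ that is $1$-Lipschitz for the Euclidean norm,
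\[
 \P\big(|f(\hat y^1,\dots,\hat y^K)-\E f(\hat y^1,\dots,\hat y^K)|\ge t\big)\le2e^{-cNt^2},
\]
with $c$ independent of $K$. Tensorizing $T_1$ would only give the exponent $cNt^2/K$.

\section{Proofs}\label{sec:proofs}

\subsection{SGD dynamics and its derivatives in the data}

Let $w=(w_1,w_2,\dots)$ have i.i.d.\ uniform letters in $[n]$, where $w_1$ represents the most recent sample. Let $T$ be the shift. For a finite word $v=(v_1,\dots,v_k)$, put $\Phi_v=\Phi_{v_1}\circ\dots\circ\Phi_{v_k}$. The point
\[
 \Pi(w)=\lim_{k\to\infty}\Phi_{w_1\dots w_k}(0)
\]
has law $\eta$. For a uniform word $v$ of any fixed length,
\begin{equation}\label{eq:stationary}
 \E\big[(\Phi_v)_\#\eta\big]=\eta .
\end{equation}
By~\eqref{eq:hessian}, each $\Phi_j$ is a diffeomorphism of $\R^D$ that multiplies distances by factors in $[1-\gamma b,1-\gamma a]$. The same is true of convex combinations of these maps.

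Fix an integer $q\ge1$. The \emph{jet} of a smooth map $s\mapsto\vt(s)$ is $Z=(Z_0,\dots,Z_q)$, where $Z_i=\partial_s^i\vt$. In particular, $Z_1$ is a $D\times n$ matrix. By the chain rule, $\Phi_j$ acts on jets through a map
\[
 \widehat\Phi_j(Z)=Z+\gamma g_j(Z),
\]
where $g_j$ is smooth in $(s,Z)$ and does not depend on $\gamma$. Its components of order $i\ge1$ have the form
\begin{equation}\label{eq:jets}
 g_{j,i}(Z)=-\nabla^2\ell_j(Z_0)Z_i+P_{j,i}(s,Z_0,\dots,Z_{i-1}),
 \qquad P_{j,1}=-(\partial_{s_j}\nabla\ell_j)(Z_0)\,e_j^\top,
\end{equation}
where $(e_j)$ is the canonical basis of $\R^n$. Let $Z_*$ be the jet of $\vt_*$, and set
\[
 \bar g=\frac1n\sum_jg_j,\qquad \mathsf J=\dd\bar g(Z_*),\qquad
 \mathsf M=\mathrm{Id}+\gamma\mathsf J,\qquad
 \Gamma=\frac1n\sum_jg_j(Z_*)g_j(Z_*)^\top .
\]
Note that $\bar g(Z_*)=0$.

\begin{lemma}\label{lem:jets}
The following statements hold uniformly for $s$ in a compact subset of $I^n$.
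\begin{enumerate}[label={\normalfont(\roman*)}]
\item There are a product $\K$ of closed balls and a norm, both independent of $\gamma$, such that every $\widehat\Phi_j$ maps $\K$ into itself and is $(1-\gamma a/2)$-Lipschitz there. The point $\Pi(w)$ is smooth in $s$. Its jet $Z(w)$ lies in $\K$, satisfies $Z(w)=\widehat\Phi_{w_1}(Z(Tw))$, and
\begin{equation}\label{eq:differences}
 |Z(w)-Z(w')|\le C\gamma\sum_{k\ge1}(1-\gamma a/2)^k\,\one_{w_k\ne w'_k}.
\end{equation}
\item Let $\Lambda=\sqrt\gamma\sum_{k\ge1}\mathsf M^{k-1}g_{w_k}(Z_*)$. For every $p\ge2$,
\[
 \|Z-Z_*\|_p\le C_p\sqrt\gamma,\qquad
 \|Z-Z_*-\sqrt\gamma\,\Lambda\|_p\le C_p\gamma .
\]
\item The covariance of $\Lambda$ is $\widehat\Sigma+O(\gamma)$, where $\widehat\Sigma=\int_0^\infty e^{t\mathsf J}\Gamma e^{t\mathsf J^\top}dt$. This matrix is continuous in $s$, and $\ker\widehat\Sigma\subset\ker\Gamma$.
\end{enumerate}
\end{lemma}

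\begin{proof}
(i) We have $|\Phi_j(Z_0)|\le(1-\gamma a)|Z_0|+\gamma|\nabla\ell_j(0)|$. For $i\ge1$, the $i$th component of $\widehat\Phi_j(Z)$ has norm at most $(1-\gamma a)|Z_i|+\gamma|P_{j,i}|$. Choosing the radii successively gives an invariant product $\K$ of balls centered at $0$. On $\K$, the $i$th components of $\widehat\Phi_j(Z)$ and $\widehat\Phi_j(Z')$ differ by at most
\[
 (1-\gamma a)|Z_i-Z'_i|+C\gamma\sum_{l<i}|Z_l-Z'_l| .
\]
The norm $\sum_i\eps^i|Z_i|$ therefore works for a small fixed $\eps$. The jets of $\Phi_{w_1\dots w_k}(0)$ then converge locally uniformly in $s$, which gives smoothness and the recursion. Since $|\widehat\Phi_j-\widehat\Phi_{j'}|\le C\gamma$ on $\K$, we get~\eqref{eq:differences}.

(ii) The averaged map $\mathrm{Id}+\gamma\bar g$ is a $(1-\gamma a/2)$-contraction of the convex set $\K$, with fixed point $Z_*$. In particular $|\mathsf M^k|\le C(1-\gamma a/2)^k$. By~\eqref{eq:differences} and the bounded differences inequality, $\|Z-\E Z\|_p\le C_p\sqrt\gamma$. Stationarity gives $\E\bar g(Z)=0$, so by contraction
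\[
 |\E Z-Z_*|\le C|\bar g(\E Z)|=C|\bar g(\E Z)-\E\bar g(Z)|\le C\sqrt\gamma .
\]
This proves the first bound. For the second, put $Y_k=Z(T^kw)-Z_*$. Taylor's formula gives
\[
 Y_{k-1}=\mathsf MY_k+\gamma g_{w_k}(Z_*)
 +\gamma\big(\dd g_{w_k}(Z_*)-\mathsf J\big)Y_k+O(\gamma|Y_k|^2).
\]
Multiply by $\mathsf M^{k-1}$ and sum over $k\ge1$. The third terms are reverse martingale differences, of $L^p$ norm at most $C_p\gamma^{3/2}$. By Burkholder's inequality they contribute at most $C_p\gamma$. The last terms have $L^p$ norm at most $C_p\gamma^2$, and contribute at most $C_p\gamma$ by the triangle inequality.

(iii) Letting $\gamma\to0$ in the bound on $\mathsf M^k$ gives $|e^{t\mathsf J}|\le Ce^{-at/2}$. The covariance $\Sigma_\gamma$ of $\Lambda$ is bounded and solves $\mathsf J\Sigma_\gamma+\Sigma_\gamma\mathsf J^\top=-\Gamma-\gamma\mathsf J\Sigma_\gamma\mathsf J^\top$. Hence $\Sigma_\gamma=\widehat\Sigma+O(\gamma)$. The other claims follow from the integral formula.
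\end{proof}

\subsection{Proof of Proposition~\ref{prop:criterion}}

Here $s$ is fixed and $N$ is large. For a function $G$ on $[n]^k$, define
\[
 |\mathsf DG|(v)^2=\sum_{i=1}^k\max\big\{|G(v)-G(v')|^2:\ v'_l=v_l\text{ for all }l\ne i\big\}.
\]
We use two classical inequalities for the uniform measure on $[n]^k$:
\begin{equation}\label{eq:discrete}
 \|G-\E G\|_p\le4\sqrt p\,\big\||\mathsf DG|\big\|_p\quad(p\ge2),
 \qquad \Ent(G^2)\le C\,\E|\mathsf DG|^2 .
\end{equation}
The first follows from~\cite[Theorem~2]{BBLM}. The second is the tensorized logarithmic Sobolev inequality of $[n]$, and its constant depends only on $n$.

\subsubsection{Poincar\'e and logarithmic Sobolev inequalities}

Set
\[
 k_0=\lceil1/\gamma\rceil,\qquad i_0=\Big\lceil\frac{\log(1/\gamma)}{2b}\Big\rceil .
\]
The next lemma turns discrete gradients on words into Euclidean gradients weighted by $\eta$.

\begin{lemma}\label{lem:block}
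Let $g\in\mathcal C^1(\R^D)$ and $k\le i_0k_0$. For $v$ uniform in $[n]^k$, put $G(v)=\int g\circ\Phi_v\,dm_1$. Then, for all $p\ge2$,
\begin{equation}\label{eq:gradient}
 \big\||\mathsf DG|\big\|_p\le C\sqrt\gamma\,\|\nabla g\|_{L^p(\eta)} .
\end{equation}
If $k=k_0$, we also have
\begin{equation}\label{eq:block}
 \Big\|G-\int g\,dm_1\Big\|_p\le C\sqrt{p\gamma}\,\|\nabla g\|_{L^p(\eta)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $v'$ differ from $v$ only at position $i$. For $t\in[0,1]$, let $\Phi^t$ be the composition $\Phi_v$ with its $i$th factor replaced by $(1-t)\Phi_{v_i}+t\Phi_{v'_i}$. All orbits considered below stay in a fixed ball. On $\B_1$,
\[
 |\partial_t\Phi^t|\le C\gamma(1-\gamma a)^i .
\]
Consider the diffeomorphism $S=\Phi_v^{-1}\circ\Phi^t$. The Lipschitz constant of $\Phi_v^{-1}$ is at most $(1-\gamma b)^{-i_0k_0}\le C\gamma^{-1/2}$. Hence $S$ moves points of $\B_1$ by at most $C\sqrt\gamma$, and $S(\B_1)\subset\B_R$ for a fixed $R$.

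Next, $\det\dd S(\vt)=\det\dd\Phi^t(\vt)/\det\dd\Phi_v(S\vt)$. The two orbits in this formula remain within $C\sqrt\gamma$ of each other. The logarithm of the Jacobian determinant of each factor is $O(\gamma)$ and is $C\gamma$-Lipschitz. Thus
\[
 |\log\det\dd S|\le C\gamma+Ck\gamma^{3/2}\le C\qquad\text{on }\B_1 .
\]
By~\eqref{eq:minor}, $S_\#m_1\le Cm_R\le C\eta$, and so $\Phi^t_\#m_1\le C(\Phi_v)_\#\eta$. Integrating in $t$ gives
\[
 |G(v)-G(v')|\le C\gamma(1-\gamma a)^i\int|\nabla g|\circ\Phi_v\,d\eta .
\]
Sum the squares over $i$. Jensen's inequality and~\eqref{eq:stationary} then give~\eqref{eq:gradient}.

Now let $k=k_0$. In view of~\eqref{eq:discrete} and~\eqref{eq:gradient}, it remains to bound $|\E G-\int g\,dm_1|$. If $v$ is the prefix of $w$, then
\[
 |\Phi_v(\vt_*)-\vt_*|\le|\Pi(T^{k_0}w)-\vt_*|+|\Pi(w)-\vt_*| .
\]
By Lemma~\ref{lem:jets}(ii), there is a fixed $R\ge1$ such that $\Phi_v(\B_1)\subset\B_R$ for at least half of the words $v$. For these words $(\Phi_v)_\#m_1\le Cm_R$, because $\det\dd\Phi_v\ge(1-\gamma b)^{Dk_0}\ge c$. The Poincar\'e inequality of the ball and~\eqref{eq:minor} yield
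\[
 \Big|G(v)-\int g\,dm_1\Big|
 \le C\int\Big|g-\int g\,dm_R\Big|\,dm_R
 \le C\sqrt\gamma\,\|\nabla g\|_{L^2(\eta)} .
\]
At least one of these words satisfies $|G(v)-\E G|\le\sqrt2\,\|G-\E G\|_2$. This proves~\eqref{eq:block}.
\end{proof}

We now telescope along a random chain of images of $\B_1$. This is an analogue of the chain-of-balls argument for Poincar\'e inequalities on irregular domains~\cite{HK}.

\begin{proof}[Proof of~\eqref{eq:Lp} and~\eqref{eq:LSI}]
Define
\[
 U_i=\int f\circ\Phi_{w_1\dots w_{ik_0}}\,dm_1,\qquad i\ge0 .
\]
The variable $U_0$ is constant, and $U_i\to f(\Pi)$ uniformly. Condition on the first $ik_0$ letters and apply~\eqref{eq:block} to $g=f\circ\Phi_{w_1\dots w_{ik_0}}$. We have $|\nabla g|\le e^{-ai}|\nabla f|\circ\Phi_{w_1\dots w_{ik_0}}$. Averaging the $p$th powers by means of~\eqref{eq:stationary}, we obtain
\begin{equation}\label{eq:increments}
 \|U_{i+1}-U_i\|_p\le C\sqrt{p\gamma}\,e^{-ai}\,\|\nabla f\|_{L^p(\eta)} .
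\end{equation}
Summing over $i$ and centering proves~\eqref{eq:Lp}.

For~\eqref{eq:LSI}, let $\|\cdot\|_\Psi$ be the Orlicz norm associated with $\Psi(t)=t^2\log(1+t^2)$. By~\cite[Proposition~4.1]{BG}, on any probability space the quantities
\[
 \sup_{t\in\R}\Ent\big((G+t)^2\big)\qquad\text{and}\qquad\|G-\E G\|_\Psi^2
\]
are comparable up to universal constants. Thus~\eqref{eq:discrete} and~\eqref{eq:gradient} give
\[
 \|U_{i_0}-\E U_{i_0}\|_\Psi\le C\sqrt\gamma\,\|\nabla f\|_{L^2(\eta)} .
\]
A function $G$ of $k$ letters satisfies $\|G\|_\infty^2\le n^k\|G\|_2^2$, and hence $\|G\|_\Psi\le C\sqrt k\,\|G\|_2$. Applying this to the increments in~\eqref{eq:increments} gives
\[
 \|f(\Pi)-U_{i_0}\|_\Psi
 \le C\sum_{i\ge i_0}\sqrt{i+1}\,e^{-ai}\,\|\nabla f\|_{L^2(\eta)}
 \le C\sqrt{\gamma^{1/\kappa}\log(1/\gamma)}\,\|\nabla f\|_{L^2(\eta)} .
\]
Add the two bounds, center, and use the comparison once more.
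\end{proof}

\subsubsection{Talagrand's inequality}

We combine two known transport estimates. The first uses Marton's coupling~\cite{Marton}, in a conditional form that we need. The second is a transportation--variance inequality; see~\cite{Liu}. We include their short proofs. Write $\phi(t)=t\log t-t+1$, so that
\begin{equation}\label{eq:phi}
 \phi(t)\ge\frac{(t-1)^2}{2\max(t,1)},\qquad t\ge0 .
\end{equation}

\begin{lemma}\label{lem:Marton}
Let $\P$ be the uniform product measure on finite or infinite words, and let $H(\Q\,|\,\P)<\infty$. There are a coupling $(w,w')$ of $\Q$ and $\P$ and a function $e\ge0$, with $\E e(w)\le2H(\Q\,|\,\P)$, such that for all $d_k\ge0$,
\[
 \E\Big[\Big(\sum_kd_k\one_{w_k\ne w'_k}\Big)^2\,\Big|\,w\Big]
 \le2e(w)\sum_kd_k^2+\sup_kd_k^2 .
\]
\end{lemma}

\begin{proof}
Put $q_k(j)=n\,\Q(w_k=j\mid w_1,\dots,w_{k-1})$ and $\tau_k=(1-1/q_k(w_k))_+$. Given $w$, choose the letters $w'_k$ independently as follows. With probability $1-\tau_k$ keep $w_k$; otherwise sample from the law proportional to $(1-q_k)_+$. Given the earlier letters of both words, $w'_k$ is uniform. Hence $w'\sim\P$.

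Let $e=\sum_k\tau_k^2$. By~\eqref{eq:phi}, $t(1-1/t)_+^2\le2\phi(t)$, and the chain rule for entropy gives $\E e\le2H(\Q\,|\,\P)$. By conditional independence, the second moment in the statement is at most
\[
 \Big(\sum_kd_k\tau_k\Big)^2+\sup_kd_k\sum_kd_k\tau_k .
\]
The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\begin{lemma}\label{lem:variance}
Let $\mu$ be absolutely continuous and compactly supported, with Poincar\'e constant $C_P$. For every probability density $g$ with respect to $\mu$,
\[
 \W_2(g\mu,\mu)^2\le4C_P\int(g-1)^2d\mu .
\]
\end{lemma}

\begin{proof}
By mollification, the Poincar\'e inequality extends to Lipschitz functions. For bounded Lipschitz $\psi$, the function $\psi_t(\vt)=\inf_{\vt'}\{\psi(\vt')+|\vt-\vt'|^2/(2t)\}$ is Lipschitz in $(t,\vt)$ and solves $\partial_t\psi_t=-\frac12|\nabla\psi_t|^2$ almost everywhere. Put $g_t=g-(1-t)^2(g-1)\ge(1-t)^2$ and $V=\int(g-1)^2d\mu$. For almost every $t\in(0,1)$,
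\[
 \frac d{dt}\int\psi_tg_t\,d\mu
 \le-\frac{(1-t)^2}2\|\nabla\psi_t\|_{L^2(\mu)}^2
 +2(1-t)\sqrt{C_PV}\,\|\nabla\psi_t\|_{L^2(\mu)}\le2C_PV .
\]
Integrate over $[0,1]$ and apply Kantorovich duality for $\frac12\W_2^2$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:T2}]
Let $\rho=f\eta$ and $H=H(\rho\,|\,\eta)=\int\phi(f)\,d\eta<\infty$. As in~\cite{CG}, we treat large and bounded values of the density separately. Put $E=\{f>2\}$. By~\eqref{eq:phi},
\[
 \eta(E)\le\rho(E)\le8H,\qquad \int_{E^c}(f-1)^2d\eta\le4H .
\]
Apply Lemma~\ref{lem:Marton} to $\Q=f(\Pi)\,\P$, whose relative entropy is $H$. Then $X=\Pi(w)\sim\rho$ and $X'=\Pi(w')\sim\eta$. Set $X''=X'$ if $X\in E$, and $X''=X$ otherwise. The event $\{X\in E\}$ depends only on $w$. Hence~\eqref{eq:differences} and Lemma~\ref{lem:Marton} give
\[
 \E|X-X''|^2\le C\gamma H+C\gamma^2\rho(E)\le C\gamma H .
\]
The law of $X''$ has density $g=f\one_{E^c}+g'$ with respect to $\eta$, where $0\le g'\le1$ and $\int g'\,d\eta=\rho(E)$. Therefore
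\[
 \int(g-1)^2d\eta\le2\big(4H+\eta(E)\big)+2\rho(E)\le40H .
\]
By~\eqref{eq:Lp} with $p=2$ and Lemma~\ref{lem:variance}, $\W_2(g\eta,\eta)^2\le C\gamma H$. The triangle inequality gives~\eqref{eq:T2}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

Fix a nonnegative $\chi\in\mathcal C_c^\infty(\mathcal O)$. The estimates below are uniform for $s\in\supp\chi$ and for $\gamma$ sufficiently small. Set
\[
 r=\lceil n/2\rceil-D,\qquad \beta=\frac r{30\kappa}.
\]
Assumption~\ref{A3} gives $\beta\ge99D$.

\subsubsection{A small-ball estimate}

We first show that the derivative $Z_1=\partial_s\Pi$ fluctuates in many directions.

\begin{lemma}\label{lem:coarse}
For every unit vector $u\in\R^D$, every $c_1\in\R^n$ and every $\eps\ge\gamma^{1/4}$,
\[
 \P\big(|Z_1^\top u-c_1|\le\eps\sqrt\gamma\big)\le C\eps^r .
\]
\end{lemma}

\begin{proof}
Let $\mathsf C(s,u)$ be the limit, as $\gamma\to0$, of the covariance of $\Lambda_1^\top u\in\R^n$. Let $\xi\in\ker\mathsf C(s,u)$. By Lemma~\ref{lem:jets}(iii), the linear form $Z\mapsto u^\top Z_1\xi$ vanishes on every $g_j(Z_*)$. By~\eqref{eq:jets}, this means that
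\[
 u^\top\nabla^2\ell_j(\vt_*)Z_{*,1}\,\xi+(u\cdot h_j)\,\xi_j=0\qquad\text{for all }j .
\]
Impose the $D$ additional conditions $Z_{*,1}\xi=0$. Then $\xi_j=0$ whenever $u\cdot h_j\ne0$, and there are at least $\lceil n/2\rceil$ such indices. Hence $\mathsf C(s,u)$ has rank at least $r$. By compactness, its $r$th largest eigenvalue is bounded below uniformly in $(s,u)$.

For small $\gamma$, some orthogonal projection $S$ of $\Lambda_1^\top u$ onto an $r$-dimensional subspace therefore has covariance at least $c\,\mathrm{Id}$. It is a sum of independent centered vectors of norm at most $C\sqrt\gamma$. Thus $|\E e^{\mathrm i\xi\cdot S}|\le e^{-c|\xi|^2}$ for $|\xi|\le c/\sqrt\gamma$. Esseen's concentration inequality~\cite{Esseen} gives
\[
 \sup_{x}\P(|S-x|\le2\eps)
 \le C\eps^r\int_{|\xi|\le1/\eps}|\E e^{\mathrm i\xi\cdot S}|\,d\xi\le C\eps^r .
\]
Finally, by Lemma~\ref{lem:jets}(ii), the error $|Z-Z_*-\sqrt\gamma\Lambda|$ exceeds $\eps\sqrt\gamma$ with probability at most $C(\sqrt\gamma/\eps)^r\le C\eps^r$.
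\end{proof}

If the position $Z_0=\Pi$ is constrained as well, this estimate can be iterated down to arbitrarily small scales. Define
\[
 Q(\delta)=\sup_{c_0\in\R^D,\ c_1\in\R^n,\ |u|=1}
 \P\big(|Z_0-c_0|\le\delta,\ |Z_1^\top u-c_1|\le\delta\big).
\]

\begin{lemma}\label{lem:fine}
For all $\eps>0$, we have $Q(\eps\sqrt\gamma)\le C\eps^\beta$.
\end{lemma}

\begin{proof}
We use jets of order $1$. Put
\[
 k_1=\Big\lceil\frac{2\log(1/\gamma)}{a\gamma}\Big\rceil,
 \qquad L=(1-\gamma b)^{-k_1}\le C\gamma^{-2\kappa}.
\]
Fix $\delta\le\gamma$ and $c_0,c_1,u$, and let $\mathcal A$ be the event in the definition of $Q(\delta)$. Call $v\in[n]^{k_1}$ \emph{admissible} if some word of $\mathcal A$ begins with $v$.

By Lemma~\ref{lem:jets}(i), $\widehat\Phi_v(\K)$ has diameter at most $C\gamma$. So \emph{every} word with an admissible prefix satisfies $|Z_1^\top u-c_1|\le C\gamma\le\gamma^{3/4}$. By Lemma~\ref{lem:coarse}, the admissible prefixes have total probability at most $C\gamma^{r/4}$.

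Fix an admissible $v$ and a word $w^\circ$ with $vw^\circ\in\mathcal A$. Suppose that $vw\in\mathcal A$, and write $Z=Z(w)$ and $Z^\circ=Z(w^\circ)$. Since $|\Phi_v(Z_0)-\Phi_v(Z_0^\circ)|\le2\delta$,
\[
 |Z_0-Z_0^\circ|\le2L\delta .
\]
The point $(Z_0^\circ,Z_1)$ belongs to $\K$, so $|\widehat\Phi_v(Z_0,Z_1)-\widehat\Phi_v(Z_0^\circ,Z_1)|\le CL\delta$. By~\eqref{eq:jets},
\[
 \widehat\Phi_v(Z_0^\circ,Z_1)-\widehat\Phi_v(Z_0^\circ,Z_1^\circ)
 =\big(0,\,J(Z_1-Z_1^\circ)\big),\qquad J=\dd\Phi_v(Z_0^\circ).
\]
The second condition defining $\mathcal A$ now gives $|(Z_1-Z_1^\circ)^\top J^\top u|\le CL\delta$. We have $|J^\top u|\ge1/L$, and the unit vector $u'=J^\top u/|J^\top u|$ does not depend on $w$. Hence
\[
 |Z_0-Z_0^\circ|\le CL^2\delta,\qquad
 |Z_1^\top u'-(Z_1^\circ)^\top u'|\le CL^2\delta .
\]
The conditional probability of $\mathcal A$ given the prefix $v$ is thus at most $Q(CL^2\delta)$. For small $\gamma$, we have proved that
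\[
 Q(\delta)\le\gamma^{r/5}\,Q(\gamma^{-5\kappa}\delta)\qquad(0<\delta\le\gamma).
\]
Let $i\ge1$ be the least integer with $\gamma^{-5\kappa i}\delta>\gamma$. Then $\delta\ge\gamma^{6\kappa i}$, and $i$ iterations give
\[
 Q(\delta)\le\gamma^{ri/5}\le\delta^\beta .
\]
This proves the lemma for $\eps\le\sqrt\gamma$. Lemma~\ref{lem:coarse} covers $\gamma^{1/4}\le\eps\le1$, and the case $\eps>1$ is trivial. In the remaining range, $Q(\eps\sqrt\gamma)\le Q(\gamma^{3/4})\le C\gamma^{r/4}\le C\eps^{r/2}$.
\end{proof}

\subsubsection{Averaging over the data}

Let $\varphi_{N,s}$ be the characteristic function of $(\Pi-\vt_*)/\sqrt\gamma$, and put
\[
 S_N(s)=\int_{\R^D}(1+|\xi|)^{22D}\,|\varphi_{N,s}(\xi)|^2\,d\xi .
\]

\begin{lemma}\label{lem:Sobolev}
For all large $N$, we have $\int\chi(s)S_N(s)\,ds\le C$.
\end{lemma}

\begin{proof}
For independent words $w,w'$, set
\[
 F(s)=\frac{\Pi(w)-\Pi(w')}{\sqrt\gamma},\qquad
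 \varsigma(s)=\min_{|u|=1}|(\partial_sF)^\top u| .
\]
Then $|\varphi_{N,s}(\xi)|^2=\E e^{\mathrm i\xi\cdot F(s)}$. Fix an integer $q\ge\beta$ and let $\mathcal N=1+\sum_{i=1}^{q+1}|\partial_s^iF|$. By Lemma~\ref{lem:jets}(ii), applied to jets of order $q+1$, every moment of $\mathcal N$ is bounded uniformly in $s$ and $\gamma$.

We claim that, for every $\eps>0$,
\begin{equation}\label{eq:bad}
 \P(|F|\le\eps,\ \varsigma\le\eps)\le C\eps^{\beta-2D}.
\end{equation}
We may assume $\eps\le1$. The event $\{\mathcal N>1/\eps\}$ has probability at most $C\eps^\beta$. Take an $\eps^2$-net of the unit sphere with at most $C\eps^{-2D}$ points. If $\mathcal N\le1/\eps$ and $\varsigma\le\eps$, some point $u$ of the net satisfies $|(\partial_sF)^\top u|\le2\eps$. Conditioning on $w'$ and applying Lemma~\ref{lem:fine} to each $u$ proves~\eqref{eq:bad}.

Choose a smooth $\psi\ge0$, supported in $\{1/2\le|\xi|\le4\}$ and equal to $1$ on $\{1\le|\xi|\le2\}$. For $R\ge1$, define
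\[
 \mathcal I_R=\iint\chi(s)\psi(\xi)|\varphi_{N,s}(R\xi)|^2\,d\xi\,ds
 =\E\iint\chi(s)\psi(\xi)e^{\mathrm iR\xi\cdot F(s)}\,d\xi\,ds .
\]
Put $\eps=R^{-1/4}$. Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. We split the last integral with the cutoff
\[
 \omega(s)=\zeta\Big(\eps^2\tr\big[(\partial_sF\,\partial_sF^\top+\eps^2\,\mathrm{Id})^{-1}\big]\Big).
\]
On the support of $\omega$ we have $\varsigma\ge\eps$. Wherever $\omega\ne1$ we have $\varsigma\le2\sqrt D\,\eps$.

For the part containing $\omega$, fix $\xi\in\supp\psi$ and let $V=\nabla_s(\xi\cdot F)/|\nabla_s(\xi\cdot F)|^2$. On the support of $\omega$, for $0\le i\le q$,
\[
 |\partial_s^i\omega|\le C\eps^{-2i}\mathcal N^C,\qquad
 |\partial_s^iV|\le C\eps^{-1-i}\mathcal N^C .
\]
The operator $(\mathrm iR)^{-1}V\cdot\nabla_s$ fixes $e^{\mathrm iR\xi\cdot F}$. Integrating by parts $q$ times in $s$ and taking expectations bounds this part by $C(R\eps^3)^{-q}=CR^{-q/4}$.

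For the part containing $1-\omega$, integrate first in $\xi$. This produces a Schwartz function of $RF$, which is bounded everywhere and is $O((R\eps)^{-q})$ when $|F|>\eps$. By~\eqref{eq:bad}, this part is at most $C\eps^{\beta-2D}+CR^{-3q/4}$.

Hence $\mathcal I_R\le CR^{-(\beta-2D)/4}$. Since $\beta\ge99D$,
\[
 \int\chi(s)\int_{R\le|\xi|\le2R}|\varphi_{N,s}(\xi)|^2\,d\xi\,ds
 \le R^D\,\mathcal I_R\le CR^{-23D}.
\]
Sum over $R=1,2,4,\dots$, and use $|\varphi_{N,s}|\le1$ on the unit ball.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $\Sigma$ be the block of $\widehat\Sigma$ corresponding to $Z_0$. The third absolute moments of the summands of $\Lambda$ add up to $O(\sqrt\gamma)$. Lindeberg's replacement argument and Lemma~\ref{lem:jets}(ii)--(iii) therefore give
\begin{equation}\label{eq:CLT}
 \big|\varphi_{N,s}(\xi)-e^{-\xi\cdot\Sigma\xi/2}\big|\le CN^{-1/2}(1+|\xi|^3).
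\end{equation}
By Lemma~\ref{lem:Sobolev}, the Borel--Cantelli lemma and Fatou's lemma, almost every $s$ with $\chi(s)>0$ satisfies
\[
 S_N(s)\le N^2\ \text{ for all large }N,\qquad \liminf_{N\to\infty}S_N(s)<\infty .
\]
Fix such an $s$. The second property, \eqref{eq:CLT} and Fatou's lemma show that $e^{-\xi\cdot\Sigma\xi/2}$ is square integrable. So $\Sigma$ is invertible.

Take $R=N^{1/(10D)}$. The integral of~\eqref{eq:CLT} over $\{|\xi|\le R\}$ is at most $CN^{-1/2}R^{D+3}\le CN^{-1/10}$. By the Cauchy--Schwarz inequality,
\[
 \int_{|\xi|>R}|\varphi_{N,s}|\,d\xi\le CS_N(s)^{1/2}R^{-21D/2}\le CN^{-1/20}.
\]
Thus $\varphi_{N,s}\to e^{-\xi\cdot\Sigma\xi/2}$ in $L^1(\R^D)$, and Fourier inversion gives the result. Finally, countably many sets $\{\chi>0\}$ cover $\mathcal O$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tanh}]
In case (i), take $s_j=y_j$. Then $h_j=-\tanh'(\vt_*\cdot x_j)\,x_j$ is a nonzero multiple of $x_j$. A hyperplane contains at most $D-1$ of these vectors, so every $s$ is nondegenerate.

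In case (ii), write $x_j=s_ju_j$ with $s_j\in(-1,1)$ and $|u_j|=1$. For almost every choice of directions, any $D$ of the $u_j$ are linearly independent. We have $h_j=c_j(s)u_j$, where $c_j$ is real analytic on $(-1,1)^n$ by the implicit function theorem, and $c_j(0)=-y_j\ne0$. Hence almost every $s$ is nondegenerate. The $L^1$ convergence of characteristic functions proved above is a Borel condition on the data. Fubini's theorem in polar coordinates and Proposition~\ref{prop:criterion} conclude the proof.
\end{proof}

\section{Extension to finite training times}\label{sec:finite}

Under the sole assumption $\mu_0\in T_2$, the exact inequality cannot hold at finite times. A Dirac mass satisfies $T_2$, and with this initialization every $\nu_k$ has finite support. The obstruction can be confined to an additive error, which is uniformly small and vanishes as training proceeds.

\begin{corollary}\label{cor:finite}
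Assume \ref{A1}--\ref{A3} and $\mu_0\in T_2(C_0)$. For almost every $s\in\mathcal O$, there are $C$ and $N_0$ such that, for all $N\ge N_0$, all $k\ge0$ and every probability measure $\rho$ on $\mathcal E$,
\[
 \W_2(\rho,\nu_k)\le C\sqrt{H(\rho\,|\,\nu_k)}
 +C\min\Big\{\frac1{\sqrt N},\ \sqrt N\,e^{-\alpha ak/N}\Big\}.
\]
\end{corollary}

\begin{proof}
Assume that $H=H(\rho\,|\,\nu_k)$ is finite. Let $\P$ be the joint law of $\theta_0$ and of the word $w\in[n]^k$ of samples, listed from the most recent. Put $\Q=\frac{d\rho}{d\nu_k}(\theta_k)\,\P$. Then $H(\Q\,|\,\P)=H$, and $\theta_k\sim\rho$ under $\Q$.

By tensorization, the $\Q$-law of $\theta_0$ can be coupled with $\theta'_0\sim\mu_0^{\otimes N}$ so that
\begin{equation}\label{eq:init}
 \E|\theta_0-\theta'_0|^2\le2C_0H .
\end{equation}
Given $(\theta_0,\theta'_0)$, apply Lemma~\ref{lem:Marton} to the conditional law of $w$ given $\theta_0$ under $\Q$. The resulting word $w'$ is uniform and independent of $\theta'_0$, and the conditional entropies have mean at most $H$. Changing the $i$th letter moves $\theta_k$ by at most
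\[
 d_i=2(A+B)M\gamma\sqrt N\,(1-\gamma a)^{i-1}.
\]
We have $\sum_id_i^2\le C$ and $\sup_id_i^2\le C/N$. Since $\theta_k$ is a $1$-Lipschitz function of $\theta_0$, it follows that $\W_2(\rho,\nu_k)^2\le CH+C/N$. This is the first bound.

For the second, run another chain $\tilde\theta$ with the same samples, from an independent initial point of law $\nu_\infty$. Since $|\tilde\theta_0|\le C\sqrt N$,
\[
 |\theta_k-\tilde\theta_k|\le e^{-\gamma ak}\big(|\theta_0|+C\sqrt N\big).
\]
We have $\E_\P|\theta_0|^2\le CN$, and~\eqref{eq:init} gives $\E_\Q|\theta_0|^2\le C(N+H)$. Under $\P$, the law of $\tilde\theta_k$ is $\nu_\infty$. Under $\Q$, its law $\tilde\rho$ therefore satisfies $H(\tilde\rho\,|\,\nu_\infty)\le H$. By Theorem~\ref{thm:main},
\[
 \W_2(\rho,\nu_k)\le\W_2(\rho,\tilde\rho)+\W_2(\tilde\rho,\nu_\infty)+\W_2(\nu_\infty,\nu_k)
 \le C\sqrt H+C\sqrt N\,e^{-\gamma ak}. \qedhere
\]
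\end{proof}

\end{document}
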